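\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{sseh}{Small-Set Expansion Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TM}{\operatorname{TM}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\title{Exact Confidence Intervals under General Designs:\\
A Small-Set Expansion Barrier\\ and Fast Algorithms for Equal Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With binary outcomes, inverting randomization tests gives an exact $(1-\alpha)$ confidence interval for the average treatment effect under any design, but may take exponential time. We ask what polynomial time can achieve when the design is part of the input and \emph{any} exact interval may be returned. The answer depends on the allocation ratio.

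Under the Small-Set Expansion Hypothesis, there is a statistical--computational gap that is unbounded as $\alpha\to0$. For fixed $\alpha\le1/50$ and $\beta\in(0,1)$, every polynomial-time exact procedure has expected length $\Omega(1/\sqrt{\alpha k})$ on some designs that treat $k\ge n^{1-\beta}$ of $n$ units. This is the length given by Chebyshev's inequality. On the same designs, test inversion always has length $O(\sqrt{\log(1/\alpha)/k})$.

If instead every unit is treated with probability $1/2$, with arbitrary dependence, then $O_{\alpha,\epsilon}(\sqrt n)$ randomization tests give an exact interval whose half-length is at most $1+\epsilon$ times the worst-case tail mean of the estimation error. Two tests suffice for a factor of $2$. This is possible even though both that tail mean and the length of the inversion interval are NP-hard to approximate within any factor below $\sqrt{\pi/2}$.
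\end{abstract}

\section{Introduction}

Randomization allows an experimenter to report a confidence interval whose coverage follows from the design alone, at every sample size. For binary outcomes, the standard construction tests every potential-outcome table that agrees with the data \citep{rigdon2015}. There are exponentially many such tables.

A series of papers has made this search fast for particular designs. For independent fair coins on units or on pairs, \citet{zhang2026} needs only $O(\log n)$ tests. These algorithms use the independence or exchangeability of the design. Many other designs, such as rerandomization \citep{morgan2012} and the Gram--Schmidt walk \citep{harshaw2024}, have neither property.

This leaves a basic question: \emph{does computational efficiency cost statistical precision?} Showing that one particular interval is hard to compute would not answer it, because another exact interval might be just as short and easy to find. Lower bounds on the number of queries used by test inversion leave the same possibility open.

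We give two answers. Under a standard complexity hypothesis, there are designs with unequal allocation on which no efficient exact procedure improves on Chebyshev's inequality by more than a constant factor, while exhaustive search attains sub-Gaussian length. Under equal allocation, an efficient procedure attains sub-Gaussian length whenever the estimation error is uniformly sub-Gaussian, and it does not need to know or verify that property.

\subsection{Problem Setup and Background}

There are $n$ units and no interference. Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(0)$, which are binary unless stated otherwise. The target is the average treatment effect
\[
\tau=\tau(Y)=\frac1n\sum_{i=1}^n\bigl(Y_i(1)-Y_i(0)\bigr).
\]
An assignment $Z\in\{0,1\}^n$ is drawn from a design $\cD$, and we observe $Z$ and $Y_i^{\obs}=Y_i(Z_i)$. An interval is \emph{exact at level $\alpha$} if, for every table $Y$, it contains $\tau(Y)$ with probability at least $1-\alpha$. The probability is over the assignment and any randomness used by the algorithm.

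\subsubsection{Assignment Mechanism}

The design may be any distribution with known marginals $p_i=\Pr(Z_i=1)\in(0,1)$. It has \emph{equal allocation} if every $p_i$ equals $1/2$. We use the Horvitz--Thompson estimator with outcomes centered at $1/2$:
\[
T=\frac1n\sum_{i=1}^n\xi_i(Z)\Bigl(Y_i^{\obs}-\frac12\Bigr),
\qquad \xi_i(z)=\frac{z_i-p_i}{p_i(1-p_i)}.
\]
If the marginals are equal and the number of treated units is fixed, as in both of our hardness results, then $T$ is the difference in means. Checking the cases $Z_i=0$ and $Z_i=1$ gives
\begin{equation}\label{eq:error}
T-\tau=X(Z,w):=\frac1n\sum_{i=1}^n\xi_i(Z)\,w_i,
\qquad w_i=(1-p_i)Y_i(1)+p_iY_i(0)-\frac12 .
\end{equation}
We call $w\in[-\frac12,\frac12]^n$ the \emph{weight vector} of the table.

\subsection{Inverting Randomization Tests}

A \emph{completion} $\tilde Y$ fills in the $n$ unobserved potential outcomes. If it has weight vector $\tilde w$, its $p$-value is
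\[
\Pr_{Z'\sim\cD}\bigl(|X(Z',\tilde w)|\ge|T-\tau(\tilde Y)|\bigr).
\]
The \emph{inversion interval} $\cI_\alpha$ is the smallest interval containing $\tau(\tilde Y)$ for every completion with $p$-value at least $\alpha$. It is exact at level $\alpha$.

We measure lengths against one benchmark. The \emph{tail mean} of a random variable $X$ is the average of its largest $\gamma$ fraction of values,
\[
\TM_\gamma(X)=\frac1\gamma\max\{\E[hX]:0\le h\le1,\ \E h=\gamma\},
\]
also known as conditional value at risk \citep{rockafellar2000}. For $Z\sim\cD$, put
\[
M_\gamma(w)=\TM_\gamma\bigl(X(Z,w)\bigr),\qquad
W_\alpha=\max_{w\in[-1/2,1/2]^n}M_{\alpha/2}(w).
\]
We count one evaluation of $M_\gamma$ as one \emph{randomization test}. Like a $p$-value, it is read off a single randomization distribution.

We always have $\cI_\alpha\subseteq[T-W_\alpha,T+W_\alpha]$ (Lemma~\ref{lem:benchmark}). If every $X(Z,w)$ is sub-Gaussian with variance proxy $\sigma^2$, then $W_\alpha\le\sigma\sqrt{2\log(2/\alpha)}$. The benchmark is a worst case over outcomes, and it uses a tail mean in place of a critical value. For a normal law these are $2.34$ and $1.96$ standard deviations at $\alpha=0.05$, and their ratio tends to $1$ as $\alpha\to0$. For heavy-tailed laws the ratio can be large.

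\subsubsection{Computational Challenge and Previous Works}

Under balanced complete randomization, \citet{li2016} compute $\cI_\alpha$ with $O(n^2)$ tests and \citet{aronow2023} with $O(n\log n)$. \citet{li2025} treat stratified experiments. \citet{zhang2026} treats Bernoulli and matched-pairs designs, and states an $\Omega(\log n)$ lower bound for inversion through a one-bit oracle. \citet{wilson2026} gives another fast interval for matched pairs.

Other work avoids the search. \citet{sandoval2026} and \citet{freidling2026} use concentration inequalities proved for specific designs. \citet{sudijono2026} study the validity of Fisher's test under the weak null. For general sampling designs, \citet{chen2020} control worst-case mean squared error through the semidefinite relaxation of \citet{nesterov1998}. A bound on squared error yields intervals whose length grows as $\alpha^{-1/2}$.

The closest hardness results that we know of concern certificates. \citet{barak2012} connect small-set expansion to hypercontractivity, and \citet{hopkins2019} use it to show that certain tail conditions in robust mean estimation are hard to certify. For our problem, hardness of certification does not imply hardness of inference, as Theorems~\ref{thm:upper} and~\ref{thm:np} together show. Our reduction borrows the use of unordered tuples of vertices from \citet{rst2012}; see also \citet{manurangsi2017}.

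\subsection{Our Results}

We begin with equal allocation. No further assumption is made on the design.

\begin{theorem}\label{thm:upper}
Let $\alpha,\epsilon\in(0,1)$ and suppose $p_i=1/2$ for all $i$. Algorithm~\ref{alg:main} uses $(3/\alpha)^{O(1/\epsilon^2)}\sqrt n$ randomization tests. Its interval is exact at level $\alpha$, even for outcomes in $[0,1]$, and is always contained in
\[
[\,T-(1+\epsilon)W_\alpha,\ T+(1+\epsilon)W_\alpha\,].
\]
\end{theorem}

For fixed $\alpha$ and $\epsilon$, the algorithm can be run in polynomial time using only draws from the design, with no loss of coverage (Proposition~\ref{prop:mc}). Its dependence on $\epsilon$ is too steep for practical use at small $\epsilon$.

Our main lower bound shows that no such guarantee is possible for unequal allocation, under the following hypothesis. In a regular graph, the \emph{expansion} of a set is the probability that one random-walk step from a uniform vertex of the set leaves it.

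\begin{sseh}
For every $\eta>0$ there is $\delta>0$ such that no randomized polynomial-time algorithm distinguishes the following cases for a regular graph on $N$ vertices: some set of $\delta N$ vertices has expansion at most $\eta$, or every such set has expansion at least $1-\eta$.
\end{sseh}

\citet{rs2010} conjectured that this problem is NP-hard. The form above follows from their conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

A \emph{coupled stratified design} has $k$ strata of equal size and treats one uniformly distributed unit in each. The joint law of the choices in some strata is given by an explicit list. The other strata are randomized independently. Polynomial time means polynomial in $n$ and the size of the list.

\begin{theorem}\label{thm:lower}
Assume the Small-Set Expansion Hypothesis. Fix $\alpha\in(0,1/50]$ and $\beta\in(0,1)$. Let $\mathcal A$ be a randomized polynomial-time algorithm that takes a coupled stratified design and observed data, and is exact at level $\alpha$ for every such design. Then there are such designs, with $n$ arbitrarily large and $k\ge n^{1-\beta}$, for which both of the following hold.
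\begin{enumerate}
\item $W_\alpha\le10\sqrt{\log(2/\alpha)/k}$. Hence $\cI_\alpha$ has length at most $20\sqrt{\log(2/\alpha)/k}$ for all data.
\item When all potential outcomes are zero, the interval returned by $\mathcal A$ has length at least $1/(3\sqrt{\alpha k})$ with probability at least $1/2$.
\end{enumerate}
The theorem remains true if the zero table is replaced by the output of any fixed randomized polynomial-time generator, for example independent fair coins.
\end{theorem}

The theorem does not restrict the estimator or the method used by $\mathcal A$. It is tight up to a constant: a polynomial-time Chebyshev interval has length at most $6/\sqrt{\alpha k}$ on these designs (Section~\ref{sec:finish}). The gap grows as $1/\sqrt{\alpha\log(2/\alpha)}$. We have not optimized the constants, and as stated they separate the two lengths only for $\alpha$ of order $10^{-5}$ or smaller.

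The next result shows that the algorithm of Theorem~\ref{thm:upper} cannot work by approximating $\cI_\alpha$ or $W_\alpha$. It also shows that fast inversion for matched pairs does not survive weak dependence between pairs.

\begin{theorem}\label{thm:np}
Fix $\alpha\in(0,1)$ and $\zeta>0$. It is NP-hard to approximate the length of $\cI_\alpha$, or the value $W_\alpha$, within any constant factor below $\sqrt{\pi/2}$. This holds for paired designs, given by a sampler, in which a fair coin selects the treated unit of each pair and distinct coins have correlation at most $\zeta$ in absolute value.
\end{theorem}

Finally, if the treatment odds are bounded, two tests come within a factor of $W_\alpha$ that does not depend on $\alpha$.

\begin{theorem}\label{thm:two}
For any design, let $\omega=\max_i\max\{p_i/(1-p_i),(1-p_i)/p_i\}$. Two randomization tests give an interval that is exact at level $\alpha$ for outcomes in $[0,1]$ and is contained in $[T-2\omega W_\alpha,\,T+2\omega W_\alpha]$.
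\end{theorem}

The difference between the two regimes has a simple source. Finding the worst table is hard in both. But an interval only has to protect against the true table, and under equal allocation the observed outcomes give a bounded, unbiased estimate of its weight vector. When few units are treated, the data can miss the relevant part of the table entirely.

\paragraph{Roadmap.}
Section~\ref{sec:two} introduces an averaging argument and proves Theorem~\ref{thm:two}. Section~\ref{sec:upper} refines it to prove Theorem~\ref{thm:upper}. Sections~\ref{sec:lower} and~\ref{sec:np} prove Theorems~\ref{thm:lower} and~\ref{thm:np}. Routine proofs are in Appendix~\ref{sec:appendix}.

\section{Tail Means and an Exact Interval from Two Tests}\label{sec:two}

All random variables whose tail means we bound below are finitely supported.

\begin{lemma}\label{lem:tm}
Let $\gamma\in(0,1)$.
\begin{enumerate}
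\item $\TM_\gamma$ depends only on the law, and is subadditive and positively homogeneous. If $\Pr(F)\ge\gamma$, then $\E[X\mid F]\le\TM_\gamma(X)$.
\item For every $\lambda>0$,
\[
\TM_\gamma(X)\le\min\Bigl\{\frac{\E X_+}{\gamma},\ \sqrt{\frac{\E X^2}{\gamma}},\ \frac{\log(1/\gamma)+\log\E e^{\lambda X}}{\lambda}\Bigr\}.
\]
\item If $\E X=0$ and $0<\gamma'\le\gamma\le1/2$, then
\[
\TM_\gamma(X)\ge\E X_+,\qquad
\TM_{\gamma'}(X)\le\frac{\gamma(1-\gamma')}{\gamma'(1-\gamma)}\TM_\gamma(X).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:benchmark}
For every design and all data, $\cI_\alpha\subseteq[T-W_\alpha,T+W_\alpha]$. Under equal allocation, $W_\alpha\ge1/(4\sqrt n)$.
\end{lemma}

Our upper bounds replace the unknown $w$ by an estimate and then condition on the event that the confidence limit fails. Conditioning shifts the treatment probability of each unit. We choose the estimate so that its bias has the same sign as this shift.

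\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\gamma=\alpha/2$. Define the observable vector $v=v(Z)$ by
\[
v_i=\frac{1-p_i}{p_i}\,Z_iY_i^{\obs}-\frac{p_i}{1-p_i}\,(1-Z_i)(1-Y_i^{\obs})+p_i-\frac12,
\]
and use $T-M_\gamma(v)$ as the lower limit. By \eqref{eq:error}, this limit exceeds $\tau$ exactly on the event
\[
F=\{z:X(z,w)>M_\gamma(v(z))\}.
\]
Suppose $\Pr(F)\ge\gamma$. Put $\pi_i=\Pr(Z_i=1\mid F)$ and $\mu_i=\E[\xi_i(Z)\mid F]/n$, so that $\mu_i$ has the sign of $\pi_i-p_i$. Lemma~\ref{lem:tm}(1) gives
\begin{equation}\label{eq:support}
\langle\mu,u\rangle\le M_\gamma(u)\qquad\text{for every }u\in\mathbb R^n.
\end{equation}
A direct computation gives
\[
\E[v_i\mid F]-w_i=(\pi_i-p_i)\Bigl(\frac{1-p_i}{p_i}Y_i(1)+\frac{p_i}{1-p_i}\bigl(1-Y_i(0)\bigr)\Bigr).
\]
The second factor is nonnegative, so $\mu_i\E[v_i\mid F]\ge\mu_iw_i$. Therefore
\[
\langle\mu,w\rangle=\E[X(Z,w)\mid F]>\E[M_\gamma(v)\mid F]\ge\langle\mu,\E[v\mid F]\rangle\ge\langle\mu,w\rangle,
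\]
a contradiction. Hence $\Pr(F)<\alpha/2$.

Replacing $Y$ by $1-Y$ negates both $T$ and $\tau$, so the same construction gives an upper limit. For the length, suppose $p_i\le1/2$. Then
\[
-1\le-\frac12-\frac{p_i^2}{1-p_i}\le v_i\le\frac{1-p_i}{p_i}.
\]
The case $p_i\ge1/2$ is symmetric. Thus $|v_i|\le\omega$, and $M_\gamma(v)\le2\omega W_\alpha$.
\end{proof}

\section{Reaching the Factor $1+\epsilon$ under Equal Allocation}\label{sec:upper}

In this section $p_i=1/2$, so $2w_i=Y_i(1)+Y_i(0)-1$ and $|X(z,w)|\le1$. The factor $2$ in Theorem~\ref{thm:two} arises because $v$ leaves the cube $[-\frac12,\frac12]^n$. We now obtain the same sign property from actual completions, after a small rescaling.

\subsection{Completing the Table with Random Walks}

Let $\mathbf z=(z^1,\dots,z^r)$ be a tuple of reference assignments. For each unit $i$, consider the walk $\sum_{j\le t}(2z_i^j-1)$, $1\le t\le r$. Let $A_i^+$ and $A_i^-$ indicate that it visits $+1$ and $-1$, respectively. At least one indicator equals $1$. Impute the missing outcome of unit $i$ as
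\[
\begin{cases}
1&\text{if the walk visits only $+1$ among $\pm1$},\\
0&\text{if it visits only $-1$ among $\pm1$},\\
Y_i^{\obs}&\text{if it visits both}.
\end{cases}
\]
This completion has weight vector $\tilde w=\tilde w(Y^{\obs},\mathbf z)\in[-\frac12,\frac12]^n$, where
\begin{equation}\label{eq:completion}
2\tilde w_i=Y_i^{\obs}A_i^+-(1-Y_i^{\obs})A_i^- .
\end{equation}
By the reflection principle, a fair walk visits $+1$ within $r$ steps with probability
\[
\kappa=1-2^{-r}\binom{r}{\lfloor r/2\rfloor}\ge\max\Bigl\{\frac12,\,1-\frac1{\sqrt r}\Bigr\}.
\]

\begin{lemma}\label{lem:walk}
Let $Y_i(1),Y_i(0)\in[0,1]$. If $Z_i,Z_i^1,\dots,Z_i^r$ are independent $\mathrm{Bernoulli}(\pi)$ variables, then
\[
\bigl(\pi-\tfrac12\bigr)\bigl(\E\tilde w_i-\kappa w_i\bigr)\ge0 .
\]
\end{lemma}

\begin{proof}
Write $a^\pm=\E A_i^\pm$. A path that first visits $+1$ at time $2j+1$ has probability $\pi^{j+1}(1-\pi)^j$, and its mirror image has probability $\pi^j(1-\pi)^{j+1}$. Summing over paths gives $a^+=\pi G$ and $a^-=(1-\pi)G$ for some $G\ge0$.

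By \eqref{eq:completion} and independence, $2(\E\tilde w_i-\kappa w_i)$ is affine in $(Y_i(1),Y_i(0))$. Its values at the corners of the unit square are
\[
\begin{array}{c|cccc}
(Y_i(1),Y_i(0))&(1,1)&(0,0)&(1,0)&(0,1)\\\hline
\text{value}&a^+-\kappa&\kappa-a^-&(2\pi-1)G&0
\end{array}
\]
By monotone coupling, $a^+$ is nondecreasing and $a^-$ is nonincreasing in $\pi$. Both equal $\kappa$ at $\pi=1/2$. So all four values are nonnegative if $\pi\ge1/2$ and nonpositive if $\pi\le1/2$.
\end{proof}

\subsection{The Algorithm}

To repeat the proof of Theorem~\ref{thm:two}, we would draw the reference assignments from the unknown failure event. Algorithm~\ref{alg:main} instead draws many tuples from the design, some of which fall in that event.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetAlgoNoLine
\KwIn{A design $\cD$ with equal allocation, the observed data, and $\alpha,\epsilon\in(0,1)$.}
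\KwOut{An interval that is exact at level $\alpha$.}
Set $\epsilon_0=\epsilon/6$, $r=\lceil\epsilon_0^{-2}\rceil$, $\gamma=(1-\epsilon_0)\alpha/2$, and $\Delta=\epsilon_0/(4\sqrt n)$.\;
Set $\nu=\gamma^r\Delta/5$ and $J=\lceil\nu^{-1}\log(2/(\epsilon_0\alpha))\rceil$.\;
Draw tuples $\mathbf z_1,\dots,\mathbf z_J$ independently from $\cD^r$.\;
For $y\in\{Y^{\obs},1-Y^{\obs}\}$, compute $c(y)=\Delta+\kappa^{-1}\max_{j\le J}M_\gamma(\tilde w(y,\mathbf z_j))$.\;
\Return $[\,T-c(Y^{\obs}),\ T+c(1-Y^{\obs})\,]$.
\caption{Exact Interval under Equal Allocation}\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:coverage}
For every table with outcomes in $[0,1]$, $\Pr(T-\tau>c(Y^{\obs}))\le\alpha/2$.
\end{lemma}

\begin{proof}
Let $Y(z)$ be the outcomes observed under $z$. Say that a tuple $\mathbf z$ \emph{covers} $z$ if
\[
X(z,w)\le\Delta+\kappa^{-1}M_\gamma(\tilde w(Y(z),\mathbf z)).
\]
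Let $F$ be the set of $z$ that a tuple from $\cD^r$ covers with probability less than $\nu$. We claim that $\Pr(F)<\gamma$.

Suppose not. Define $\mu$ as in the proof of Theorem~\ref{thm:two}, so that \eqref{eq:support} holds. Draw $Z,Z^1,\dots,Z^r$ independently from $\cD$ conditioned on $F$, form $\tilde w$ from them, and put
\[
Q=\kappa^{-1}\langle\mu,\tilde w\rangle-X(Z,w)\le3 .
\]
For each $i$, the $i$th coordinates of these assignments are independent Bernoulli variables with mean $\pi_i=\Pr(Z_i=1\mid F)$, and $\mu_i=4(\pi_i-\frac12)/n$. Lemma~\ref{lem:walk} gives
\[
\E Q=\kappa^{-1}\sum_i\mu_i(\E\tilde w_i-\kappa w_i)\ge0 .
\]
On the other hand, the conditioned tuple covers $Z$ with probability at most $\nu/\gamma^r=\Delta/5$. When it does not, \eqref{eq:support} gives $Q<-\Delta$. Since $\Delta\le1$,
\[
\E Q\le\frac{3\Delta}5-\Delta\Bigl(1-\frac\Delta5\Bigr)<0 .
\]
This contradiction proves the claim.

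The limit fails only if none of the $J$ tuples covers the observed assignment. For $z\notin F$, this has probability at most $e^{-\nu J}\le\epsilon_0\alpha/2$. The total failure probability is at most $\gamma+\epsilon_0\alpha/2=\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Coverage follows from Lemma~\ref{lem:coverage} applied to $Y$ and to $1-Y$. We have $\kappa\ge1-\epsilon_0$, and $\Delta\le\epsilon_0W_\alpha$ by Lemma~\ref{lem:benchmark}. Lemma~\ref{lem:tm}(3) gives $M_\gamma(\tilde w)\le\frac{1+\epsilon_0}{1-\epsilon_0}W_\alpha$. As $\epsilon_0\le1/6$,
\[
c(y)\le\Bigl(\epsilon_0+\frac{1+\epsilon_0}{(1-\epsilon_0)^2}\Bigr)W_\alpha\le(1+6\epsilon_0)W_\alpha=(1+\epsilon)W_\alpha .
\]
The number of tests is $2J\le(3/\alpha)^{O(1/\epsilon^2)}\sqrt n$.
\end{proof}

\subsection{Running the Tests with a Sampler}

For a general design, $M_\gamma$ may itself be expensive to evaluate. As in Monte Carlo randomization tests \citep{dwass1957}, we can pool the observed assignment with fresh draws.

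\begin{proposition}\label{prop:mc}
Pool the observed assignment with $B-1$ independent draws from $\cD$. Run Algorithm~\ref{alg:main} with the uniform distribution on the pool in place of $\cD$, keeping $p_i=1/2$. The interval is exact at level $\alpha$ for every $B$. For a suitable $B=O(n^2/(\alpha\epsilon)^2)$, it lies within $(1+2\epsilon)W_\alpha$ of $T$ with probability at least $1-2^{-n}$.
\end{proposition}

Each test then takes $O(Bn+B\log B)$ arithmetic operations. Pooling also preserves the coverage in Theorem~\ref{thm:two}, by the same proof.

\section{A Lower Bound for All Polynomial-Time Procedures}\label{sec:lower}

We turn a graph into a design. If the graph has a small set that barely expands, the design leaves a large set of units untreated with probability well above $\alpha$. Every exact interval must then be long. If all small sets expand, $W_\alpha$ is small. An efficient procedure cannot tell which case it faces.

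We use the hypothesis in the following form. For a symmetric stochastic matrix $P$ on a set $V$, let $v$ be uniform on $V$ and let $v'\sim P(v,\cdot)$. The \emph{density} of $S\subseteq V$ is $|S|/|V|$.

\begin{lemma}\label{lem:sse}
Assume the Small-Set Expansion Hypothesis. For every integer $q\ge1$, $K\ge1$ and $\eta\in(0,1)$, there is $\delta\in(0,\eta]$ such that no randomized polynomial-time algorithm distinguishes the following cases for a given $P$.
\begin{description}
\item[Yes:] There are disjoint sets $S_1,\dots,S_q$ of density $\delta$ with $\Pr(v'\notin S_a\mid v\in S_a)\le\eta$ for every $a$.
\item[No:] Every set $S$ of density at most $K\delta$ satisfies $\Pr(v\in S,\,v'\in S)\le\eta\delta$.
\end{description}
\end{lemma}

\subsection{The Design}

Set
\[
\gamma=\frac\alpha2,\quad \ell=\log\frac2\alpha,\quad b=\Bigl\lceil\frac1\alpha\Bigr\rceil,\quad q=\Bigl\lceil\frac{40}\alpha\Bigr\rceil,\quad
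\lambda=2\sqrt{\frac{\ell}{13\alpha}},\quad\theta=\frac1{4\lambda},\quad K=\frac1{\theta^2}.
\]
Given $\eta$, take $\delta\le\eta$ from Lemma~\ref{lem:sse}, and put $R=\lfloor1/\delta\rfloor$ and $r=\lceil12\alpha/\delta\rceil$. Choose $\eta$ small enough, depending only on $\alpha$, that
\begin{equation}\label{eq:params}
\begin{gathered}
qb\eta\le0.02,\qquad 4\eta/\alpha\le\sqrt\alpha/2,\qquad r/R\le13\alpha,\\
r\delta\le1,\qquad R\ge1/(2\delta),\qquad(1-\delta)^R\ge0.35 .
\end{gathered}
\end{equation}
All of these parameters are constants. We assume throughout that $|V|$ is sufficiently large.

Let $m=\binom{|V|}{R}$, $t=m^{\lceil1/\beta\rceil}$ and $k=bt^2$. There are $k$ strata, and the units of each are indexed by the $R$-element subsets of $V$. Thus $n=km$ is polynomial in $|V|$, and $k\ge n^{1-\beta}$. Set aside $b$ groups of $t$ strata each, and call these $bt$ strata \emph{coupled}. Draw the assignment as follows.
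\begin{enumerate}
\item Draw $x=(x_1,\dots,x_r)$ uniformly from $V^r$.
\item For each group, independently given $x$, draw $u\in V^R$ with independent coordinates: $u_j\sim P(x_j,\cdot)$ for $j\le r$, and $u_j$ uniform for $j>r$. If the coordinates are distinct, let $U=\{u_1,\dots,u_R\}$. Otherwise let $U$ be a fresh uniform $R$-element subset. Treat unit $U$ in all $t$ strata of the group.
\item In every other stratum, treat an independent uniform unit.
\end{enumerate}
Since $P$ is doubly stochastic, each $u$ is uniform on $V^R$, and so each $U$ is uniform. The joint law of the $b$ sets can be listed in polynomial time. This is therefore a coupled stratified design, with $p_i=1/m$.

\subsection{Sets That Barely Expand Force Long Intervals}

\begin{lemma}\label{lem:yes}
In the Yes case, for every table $Y$, every procedure that is exact at level $\alpha$ returns an interval of length at least $1/(3t)$ with probability at least $2/3$.
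\end{lemma}

\begin{proof}
Let $B_a$ be the set of units in coupled strata whose index is disjoint from $S_a$. As $|V|\to\infty$, the fraction of such indices tends to $(1-\delta)^R\ge0.35$. The coupled strata hold a fraction $1/t$ of all units, so $|B_a|/n\ge1/(3t)$.

Let $E_a$ be the event that no unit of $B_a$ is treated. Form two tables from $Y$ by setting $Y_i(1)=0$ for all $i\in B_a$, or $Y_i(1)=1$ for all $i\in B_a$. Their average effects differ by $|B_a|/n$. Run the procedure on all three tables with the same assignment and internal randomness. On $E_a$ the three outputs agree.

Let $F$ be the event that the output for $Y$ is shorter than $1/(3t)$. On $F\cap E_a$, the procedure fails to cover for one of the two modified tables. Hence
\begin{equation}\label{eq:hide}
\Pr(F\cap E_a)\le2\alpha\qquad\text{for every }a .
\end{equation}

We next show that many of the events $E_a$ usually occur. Let $H$ count the sets $S_a$ that contain some $x_j$. Each does so with probability $1-(1-\delta)^r\ge1-e^{-12\alpha}\ge10.5\alpha$. These events are negatively correlated, because $(1-2\delta)^r\le(1-\delta)^{2r}$. So $\Var H\le\E H$, and Chebyshev's inequality gives
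\[
\Pr(H<8\alpha q)\le\frac{\E H}{(\E H-8\alpha q)^2}\le\frac{10.5}{6.25\,\alpha q}\le0.042 .
\]
The probability that $x_j\in S_a$ but $u_j\notin S_a$, for some $j\le r$, some $a$ and some group, is at most $rqb\delta\eta\le0.02$. The probability that some group's $u$ has a repeated coordinate is at most $bR^2/|V|\le0.02$. Outside these two events, $E_a$ occurs whenever $S_a$ contains some $x_j$.

Thus, with probability at least $11/12$, at least $8\alpha q$ of the events $E_a$ occur. Summing \eqref{eq:hide} over $a$ gives $8\alpha q\,(\Pr(F)-1/12)\le2\alpha q$, so $\Pr(F)\le1/3$.
\end{proof}

\subsection{Small-Set Expansion Gives Short Intervals}

\begin{lemma}\label{lem:no}
In the No case, $W_\alpha\le10\sqrt{\ell/k}$.
\end{lemma}

\begin{proof}
Fix $w\in[-\frac12,\frac12]^n$. By \eqref{eq:error}, $(1-1/m)X(Z,w)$ is the average of $w$ over the treated units, minus its expectation. Write it as
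\begin{equation}\label{eq:split}
(1-1/m)X(Z,w)=X_0+\frac1t\bigl(X_1+g(x)\bigr).
\end{equation}
Here $X_0$ is the centered contribution of the uncoupled strata. The sum $X_1+g(x)$ is the centered average of $w$ over the treated units of the coupled strata, and $g(x)$ is its conditional mean given $x$.

Given $x$, the variable $X_1$ is an average of $b$ independent centered terms, each with range at most $1$. Hoeffding's lemma and Lemma~\ref{lem:tm}(2) give
\begin{equation}\label{eq:easy}
\TM_\gamma(X_0)\le\sqrt{\ell/(2k)},\qquad
\TM_\gamma(X_1)\le\sqrt{\ell/(2b)}\le\sqrt{\alpha\ell/2}.
\end{equation}

It remains to bound the tail mean of $g(x)$. For $u\in V^R$ with distinct coordinates, let $f(u)$ be the average of $w$ over the units with index $\{u_1,\dots,u_R\}$ in the coupled strata. For other $u$, let $f(u)$ be the average of $w$ over all units in those strata. Then $f$ is \emph{symmetric}, $|f|\le1/2$, and $g(x)=\E[f(u)\mid x]-\E f$.

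Under the uniform measure, the orthogonal decomposition of \citet{hoeffding1948} reads
\[
f(u)-\E f=\sum_{\emptyset\ne I\subseteq[R]}f_{|I|}(u_I),\qquad
\sum_{d\ge1}\binom Rd\|f_d\|_2^2=\Var f\le\frac14,
\]
where $f_d$ has mean zero in each argument. Conditioning on $x$ removes all terms with $I\not\subseteq[r]$, so
\begin{equation}\label{eq:g}
g(x)=\sum_{\emptyset\ne I\subseteq[r]}\bigl(P^{\otimes|I|}f_{|I|}\bigr)(x_I).
\end{equation}
The operator $P$ preserves means and does not increase $L^2$ norms. Hence these terms are again orthogonal, with norms at most $\|f_{|I|}\|_2$.

\emph{Terms of degree at least two.} Since $\binom rd\le(r/R)^d\binom Rd$ and $r/R\le13\alpha<1$, their sum has variance at most $(13\alpha)^2/4$. By Lemma~\ref{lem:tm}(2), its tail mean is at most
\begin{equation}\label{eq:high}
6.5\alpha/\sqrt\gamma\le9.2\sqrt\alpha .
\end{equation}

\emph{Large linear terms.} The linear part of \eqref{eq:g} is $\sum_{j\le r}\phi(x_j)$, where $\phi=Pf_1$. We have $\E\phi=0$, $|f_1|\le1$, and $\|\phi\|_2^2\le\|f_1\|_2^2\le1/(4R)$. Put
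\[
A=\{|f_1|>\theta\},\qquad A'=\{|\phi|>2\theta\}.
\]
By Markov's inequality, $A\cup A'$ has density at most $5/(16R\theta^2)\le K\delta$. Every $v$ satisfies $|\phi(v)|\le\theta+P(v,A)$, so $|\phi(v)|\le2P(v,A)$ on $A'$. The No condition for $A\cup A'$ now gives
\[
\E\bigl|\phi\mathbf 1_{A'}\bigr|\le2\Pr(v\in A',\,v'\in A)\le2\eta\delta .
\]
The centered version of $\sum_j(\phi\mathbf 1_{A'})(x_j)$ thus has expected positive part at most $2r\eta\delta\le2\eta$. By Lemma~\ref{lem:tm}(2) and \eqref{eq:params}, its tail mean is at most
\begin{equation}\label{eq:large}
2\eta/\gamma\le\sqrt\alpha/2 .
\end{equation}

\emph{Small linear terms.} Let $\psi$ be the centered version of $\phi\mathbf 1_{V\setminus A'}$. Then $|\lambda\psi|\le4\lambda\theta=1$ and $\E\psi^2\le1/(4R)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\log\E\exp\Bigl(\lambda\sum_{j\le r}\psi(x_j)\Bigr)\le\frac{\lambda^2r}{4R}\le\ell .
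\]
By Lemma~\ref{lem:tm}(2), the tail mean of $\sum_j\psi(x_j)$ is at most
\begin{equation}\label{eq:small}
2\ell/\lambda=\sqrt{13\alpha\ell}.
\end{equation}

The three parts sum to $g(x)$. Since $\ell\ge\log100$, subadditivity and \eqref{eq:easy}, \eqref{eq:high}--\eqref{eq:small} give $\TM_\gamma(X_1+g(x))\le9\sqrt{\alpha\ell}$. Also $1/t=\sqrt{b/k}\le1.01/\sqrt{\alpha k}$. Substituting in \eqref{eq:split} gives
\[
(1-1/m)M_\gamma(w)\le9.8\sqrt{\ell/k},
\]
which proves the lemma for $m\ge100$.
\end{proof}

\subsection{Completing the Reduction}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $P$, build the design and take the zero table, or a table from the chosen generator. Draw an independent assignment and run $\mathcal A$ on the resulting data. This takes polynomial time and does not require the sets $S_a$.

Call the output \emph{long} if its length is at least $1/(3t)$. By Lemma~\ref{lem:yes}, it is long with probability at least $2/3$ on every sufficiently large Yes instance. Suppose it were long with probability less than $1/2$ on every sufficiently large No instance. Then a constant number of repetitions would distinguish the two cases, with small instances solved by exhaustive search. This contradicts Lemma~\ref{lem:sse}.

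So on infinitely many No instances the output is long with probability at least $1/2$. Part 2 follows because $\alpha k=\alpha bt^2\ge t^2$. Part 1 follows from Lemmas~\ref{lem:no} and~\ref{lem:benchmark}.
\end{proof}

\paragraph{Tightness.}
For every $P$, equation \eqref{eq:g} gives $\Var g(x)\le13\alpha/4$. The three terms in \eqref{eq:split} are uncorrelated, so for every $w$ in the cube and $m\ge100$,
\[
\Var X(Z,w)\le\Bigl(1-\frac1m\Bigr)^{-2}\Bigl(\frac1{4k}+\frac bk\Bigl(\frac1{4b}+\frac{13\alpha}4\Bigr)\Bigr)\le\frac4k .
\]
The semidefinite relaxation of maximizing a positive semidefinite quadratic form over a centered cube overestimates the maximum by a factor of at most $\pi/2$ \citep{nesterov1998}. For any coupled stratified design, we can therefore compute in polynomial time a number $\hat\sigma^2$ between $\max_w\Var X(Z,w)$ and twice that value. The interval $T\pm\hat\sigma/\sqrt\alpha$ is exact by Chebyshev's inequality. On our designs its length is at most $6/\sqrt{\alpha k}$.

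\section{Hardness of Test Inversion for Dependent Matched Pairs}\label{sec:np}

For a rational matrix $A$ with $m$ rows, let
\[
\Gamma(A)=\max_{u\in[-1,1]^m}\|A^\top u\|_2 .
\]
Computing $\Gamma$ is the real little Grothendieck problem. \citet{briet2017} prove that it is NP-hard to approximate within any constant factor below $\sqrt{\pi/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We may decrease $\zeta$, so let it be a small rational constant. Below, $o(1)$ denotes a quantity that tends to $0$ with $\zeta$, uniformly in $A$.

Given $A\ne0$, repeat each column $\lceil\zeta^{-2}\rceil$ times. Then rescale so that the largest $\ell_1$ norm of a row is $\zeta$. Both steps multiply $\Gamma=\Gamma(A)$ by known factors. If there are now $d$ columns, then $\zeta/\sqrt d\le\Gamma\le m\zeta$.

Create $m$ groups of $L=2\lceil md/\zeta^4\rceil$ pairs each. Draw $\sigma$ uniformly from $\{\pm1\}^d$. Given $\sigma$, give each pair $l$ in group $j$ an independent coin $e_l\in\{\pm1\}$ with mean $(A\sigma)_j$. Treat the first unit of the pair if $e_l=1$, and the second otherwise. Each coin is fair, and distinct coins have correlation at most $\zeta^2$ in absolute value.

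For a weight vector $w$, let $D_l$ be twice the weight of the first unit in pair $l$ minus twice the weight of the second. Let $u_j$ be the average of $D_l$ over group $j$. Then $|D_l|\le2$ and
\[
nX(Z,w)=\sum_le_lD_l=L\,u^\top A\sigma+\mathcal E,\qquad
\E\mathcal E^2\le4mL\le2\zeta^2L^2\Gamma^2 .
\]
Because columns were repeated, every coordinate of $A^\top u$ has absolute value at most $\zeta\|A^\top u\|_2$. The Berry--Esseen theorem shows that, uniformly in $w$,
\begin{equation}\label{eq:normal}
\frac{nX(Z,w)}{L\Gamma}\ \text{ is within L\'evy distance $o(1)$ of }\ \mathcal N\Bigl(0,\frac{\|A^\top u\|_2^2}{\Gamma^2}\Bigr).
\end{equation}
The second moments are uniformly bounded, so the tail means also agree up to $o(1)$. As $u$ ranges over $[-2,2]^m$, we obtain
\[
W_\alpha=(2c_\alpha+o(1))\,L\Gamma/n,
\]
where $c_\alpha>0$ is the standard normal tail mean at level $\alpha/2$. This proves the claim for $W_\alpha$.

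For $\cI_\alpha$, take data in which every observed outcome is zero and exactly half the coins $e_l^{\obs}$ in each group equal $1$. This assignment has positive probability, and $T=0$. The completions give exactly the vectors $D\in\{-1,0,1\}^{mL}$, with $n\tau=-\sum_le_l^{\obs}D_l$. In particular $\cI_\alpha$ is symmetric about $0$.

Let $z_\alpha$ be the upper $\alpha/2$ normal quantile, and fix $\epsilon\in(0,z_\alpha)$. Every completion has $\|A^\top u\|_2\le\Gamma$. So by \eqref{eq:normal}, for small $\zeta$, every completion with $|n\tau|\ge(z_\alpha+\epsilon)L\Gamma$ is rejected.

Conversely, let $u^*\in\{\pm1\}^m$ attain $\Gamma$, and start from $D_l=u_j^*$ on group $j$. Then $\sum_le_l^{\obs}D_l=0$. Put $h=\lfloor(z_\alpha-\epsilon)L\Gamma\rfloor$. Set $D_l=0$ on $h$ pairs with $e_l^{\obs}D_l=-1$, spread as evenly as possible over the groups. This uses at most $z_\alpha\zeta L+1\le L/2$ pairs per group.

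The resulting completion has $|n\tau|=h$ and $\|u-u^*\|_\infty=o(1)$, so $\|A^\top u\|_2\ge(1-o(1))\Gamma$. By \eqref{eq:normal}, it is accepted for small $\zeta$. Since $\epsilon$ was arbitrary and $L\Gamma\to\infty$ as $\zeta\to0$, the length of $\cI_\alpha$ is $(2z_\alpha+o(1))L\Gamma/n$. Approximating it within a factor below $\sqrt{\pi/2}$ would do the same for $\Gamma$.
\end{proof}

\appendix

\section{Missing Proofs}\label{sec:appendix}

\subsection{Missing Proofs in Section~\ref{sec:two}}

\begin{proof}[Proof of Lemma~\ref{lem:tm}]
For part 1, replacing $h$ by $\E[h\mid X]$ shows that only the law matters. A maximum of linear functionals is subadditive and positively homogeneous. For the last claim, take $h=\gamma\mathbf 1_F/\Pr(F)$.

For part 2, use $hX\le X_+$ for the first bound. For the second, use Cauchy--Schwarz and $\E h^2\le\gamma$. For the third, Jensen's inequality under the density $h/\gamma$ gives
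\[
\exp(\lambda\E[hX]/\gamma)\le\E[he^{\lambda X}]/\gamma\le\E e^{\lambda X}/\gamma .
\]

For part 3, let $\Lambda(s)=\max\{\E[hX]:0\le h\le1,\ \E h=s\}$. This function is concave on $[0,1]$, vanishes at both ends, and has maximum $\E X_+$. Hence $\Lambda(s)/s$ is nonincreasing, $\Lambda(s)/(1-s)$ is nondecreasing, and $\Lambda(1/2)\ge\E X_+/2$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:benchmark}]
Suppose a completion with weight vector $\tilde w$ is accepted, and let $s=|T-\tau(\tilde Y)|$. One of the events $\{X(Z',\tilde w)\ge s\}$ and $\{X(Z',-\tilde w)\ge s\}$ has probability at least $\alpha/2$. Lemma~\ref{lem:tm}(1) gives $s\le W_\alpha$.

Under equal allocation, draw $w$ uniformly from $\{\pm\frac12\}^n$. For each $z$, the variable $nX(z,w)$ is a sum of $n$ independent signs. Its second moment is $n$ and its fourth is at most $3n^2$, so H\"older's inequality gives $\E_w|X(z,w)|\ge1/\sqrt{3n}$. Some fixed $w$ therefore satisfies $\E X(Z,w)_+\ge1/(2\sqrt{3n})$. Now apply Lemma~\ref{lem:tm}(3).
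\end{proof}

\subsection{Missing Proof in Section~\ref{sec:upper}}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
Given the pool as a multiset, the observed assignment is uniform on it. Identity \eqref{eq:error} holds for every assignment, and the proof of Lemma~\ref{lem:coverage} never uses that the numbers $p_i$ are the marginals of the design. So coverage holds conditionally on the pool.

For the length, let $s=\gamma\epsilon/(16\sqrt n)$ and $B=\lceil2n/s^2\rceil$. Fix a vertex $w$ of the cube. By the Dvoretzky--Kiefer--Wolfowitz inequality, the pooled and true distribution functions of $X(Z,w)$ differ by more than $s$ with probability at most $2e^{-4n}$. A union bound over the $2^n$ vertices has total probability at most $2^{-n}$.

Outside this event, since $|X|\le1$, the pooled and true tail means differ at every vertex by at most
\[
2s/\gamma=\epsilon/(8\sqrt n)\le\epsilon W_\alpha/2 .
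\]
Both tail means are convex in $w$, so their maxima over the cube differ by no more. Since $\kappa\ge1/2$, the bound on $c(y)$ in the proof of Theorem~\ref{thm:upper} increases by at most $\epsilon W_\alpha$.
\end{proof}

\subsection{Missing Proof in Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:sse}]
Apply the hypothesis with $\eta_0=\eta/(2qK^2)$ to obtain $\delta_0$. Given a graph on $N$ vertices, let $P$ be the random-walk matrix of $q$ disjoint copies. Put $\delta=\delta_0/q$ and $s=\delta_0N=\delta|V|$. We may assume $s\ge2$. In the Yes case, take the $q$ copies of the set with small expansion.

For the No case, write $e(S)=\sum_{v,v'\in S}P(v,v')$. Every set of $s$ vertices in one copy has $e(S)\le\eta_0s$, and hence so does every smaller set in that copy. If $S$ lies in one copy and $|S|\ge s$, a uniform $s$-element subset of $S$ contains any given pair of its vertices with probability at least $s^2/(2|S|^2)$. Averaging gives
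\begin{equation}\label{eq:average}
e(S)\le2\eta_0|S|^2/s .
\end{equation}
A set of density at most $K\delta$ has at most $Ks$ vertices. Summing over its parts in the $q$ copies gives $e(S)\le2qK^2\eta_0s=\eta\delta|V|$, as required.

Finally, arbitrarily large No instances exist, since otherwise the problem would be easy. Apply \eqref{eq:average} to a whole copy of such an instance, for which $e(S)=|S|=N$. This gives $\delta_0\le2\eta_0$, and so $\delta\le\eta$.
\end{proof}

\end{document}
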